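# Worst-Case Limits of Decomposition Bounds in Branch-and-Bound for the Knapsack Problem with Conflict Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Bettinelli, Cacchiani and Malaguti solve the Knapsack Problem with Conflict Graph by a Branch-and-Bound algorithm that combines knapsack bounds with clique covers. We determine how far this approach can be improved in the worst case. We allow any rule that branches on single items, and let every node optimize exactly over the intersection of the knapsack polytope and the stable set polytope.

At the root, the worst-case ratio of this bound to the optimum is exactly $2.691\ldots$. With $n$ items, certifying a fixed ratio in $[2,\,2.691\ldots)$ takes $\Theta(n)$ nodes. Certifying the ratio $2-\varepsilon$, where $\varepsilon\to0$ and $\varepsilon^2n\to\infty$, takes
$$(1/\varepsilon)^{(1/2+o(1))\,\varepsilon^2 n}$$
nodes. These sizes are attained by branching in order of profit. The lower bounds need no complexity assumption, and they survive the addition of all inequalities valid for multiple-choice knapsack relaxations.

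**Keywords:** Knapsack Problem, Conflict Graph, Branch-and-Bound, Lagrangian Decomposition, Worst-Case Analysis.

## 1 Introduction

An instance of the *Knapsack Problem with Conflict Graph* (KPCG) consists of a capacity $c$, a set $V$ of $n$ items with positive rational profits $p_i$ and weights $w_i\le c$, and a graph $G$ on $V$. A set of items is *feasible* if it is stable in $G$ and weighs at most $c$. The problem asks for the largest profit $z^*$ of a feasible set. Dropping the graph gives the 0-1 Knapsack Problem, and dropping the capacity gives the Maximum Weight Stable Set Problem (MWSSP).

Bettinelli, Cacchiani and Malaguti [4] exploit both relaxations. They prune with exact knapsack values and with a *capacitated weighted clique cover bound*, which merges a clique cover with the capacity constraint. One could try to improve their algorithm with better covers, stronger knapsack or stable set inequalities, or a better choice of the branching item.

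In this paper, we determine what these improvements can achieve together. The natural limit of such bounding procedures is the *decomposition bound*, the maximum profit over the intersection of the knapsack polytope and the stable set polytope. A tree *certifies the ratio* $r$ if the bound at every leaf is at most $rz^*$. For the decomposition bound and branching on single items, we obtain the following worst-case sizes.

| Ratio $r$ | Leaves of the smallest tree |
|---|---|
| $r\ge\rho_1=2+\frac12+\frac16+\frac1{42}+\dots=2.691\ldots$ | $1$ |
| fixed $r$ with $2\le r<\rho_1$ | $\Theta(n)$ |
| $r=2-\varepsilon$, with $\varepsilon\to0$ and $\varepsilon^2n\to\infty$ | $\exp\big((\tfrac12+o(1))\,\varepsilon^2n\ln(1/\varepsilon)\big)$ |

The table does not change if the multiple-choice knapsack polytopes of all partitions of $G$ into cliques are imposed simultaneously. If items that do not fit together are also joined by an edge, the only change is that $2.691\ldots$ becomes $2.423\ldots$. On bipartite graphs, the last row still requires $\exp(\Omega(\varepsilon^2n))$ leaves.

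All sizes in the table are attained by the branching scheme of [4], once the items are sorted by profit. With the profit-over-weight order used in [4], certifying a fixed ratio below $\rho_1$ can take $2^{n-O(1)}$ leaves.

Section 1.1 discusses earlier work and Section 1.2 defines the relaxations. Section 2 states the main theorem, proves the performance guarantees, and relates our bounds to those in the literature. Section 3 constructs the matching hard instances.

### 1.1 Literature review

The KPCG goes back to Yamada et al. [18]. The algorithm of [4] refines that of Sadykov and Vanderbeck [17] and builds on the clique cover bound of Held et al. [13]. Coniglio et al. [7] obtained a faster algorithm by pruning with multiple-choice knapsack relaxations. Montemanni and Smith [16] give a recent computational comparison.

The closest worst-case results come from approximation algorithms. Kulik et al. [15] show that an exact solver for the Lagrangian relaxation of the capacity constraint yields ratios arbitrarily close to 3. They reach ratios arbitrarily close to 2 by first enumerating the two most profitable items of a solution. Section 2.1 uses their enumeration idea. Doron-Arad and Shachnai [9] give a 2-approximation on perfect graphs. They also exclude a better constant on bipartite graphs, under the Small Set Expansion Hypothesis. Kalra et al. [14] show that the integrality gap of the clique formulation approaches 2 on bipartite graphs with unit weights.

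These works place the root ratio of the decomposition bound between 2 and 3. To our knowledge, neither its exact value nor the tree size needed to go below 2 was known. As in [9], our instances for ratios below 2 contain two sets of items such that no feasible solution draws much profit from both.

The series $1+\frac12+\frac16+\frac1{42}+\dots$ and its parametric versions are classical in bin packing (see Baker and Coffman [2]). Epstein and Levin [11] showed that $2.691\ldots$ is the ratio of a color-then-pack heuristic for Bin Packing with Conflicts on perfect graphs. The weighting function in Section 2.2 extends theirs, and the case $k=1$ of Lemmas 4 and 5 is known from their analysis.

Exponential lower bounds for Branch-and-Bound are known for knapsack (Chvátal [6]), for stable sets (Basu et al. [3]), and with general disjunctions (Dey et al. [8]). Instances that are hard as pure knapsack or pure stable set problems are of no use here, because the decomposition bound solves them at the root. On the positive side, Encz et al. [10] show that Branch-and-Bound is a polynomial-time approximation scheme for knapsack problems without conflicts. We count leaves by a biased random descent, which is a form of the asymmetric Prover–Delayer argument of Beyersdorff et al. [5].

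### 1.2 Relaxations

We write $p(X)$ and $w(X)$ for the profit and weight of a set $X$, and $y^+=\max\{y,0\}$. Following [4], a *subproblem* is a pair $(S,F)$. Here $S$ is a feasible set of inserted items, with residual capacity $\bar c=c-w(S)$. The set $F\subseteq V\setminus S$ consists of *free* items, each having weight at most $\bar c$ and no neighbor in $S$. A set $X\subseteq F$ *fits* if $w(X)\le\bar c$.

We identify sets with their incidence vectors and define three kinds of polytopes in $\mathbb R^F$.

- $P^{kp}$ is the convex hull of the sets that fit.
- For $k\ge1$, $P^{st}_k$ is the convex hull of the stable sets in which any $k$ or fewer items fit.
- For a partition of $F$ into cliques, the *multiple-choice polytope* is the convex hull of the sets that fit and meet each clique at most once. $P^{mc}$ is the intersection of these polytopes over all partitions.

Thus $P^{st}_1$ is the stable set polytope. $P^{st}_2$ is the stable set polytope after the usual addition of the conflicts implied by the capacity (see Atamtürk et al. [1]). All these polytopes are *down-closed*: together with a point $y$, they contain every $x$ with $0\le x\le y$.

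We consider the following upper bounds on the value of the subproblem:
$$LR(S,F)=p(S)+\max\{px:\ x\in P^{st}_1,\ wx\le\bar c\},$$
$$LD_k(S,F)=p(S)+\max\{px:\ x\in P^{st}_k\cap P^{kp}\},$$
$$MC_k(S,F)=p(S)+\max\{px:\ x\in P^{st}_k\cap P^{mc}\}.$$
The partition into singletons shows that $P^{mc}\subseteq P^{kp}$. Hence
$$MC_k\le LD_k\le LD_1\le LR .$$

The bound $LR$ is the Lagrangian bound for the capacity constraint. On perfect graphs it equals the LP bound with all clique inequalities. The bound $LD_1$ is the decomposition bound of Guignard and Kim [12]. All these bounds are NP-hard to compute in general. We count nodes only, and do not charge for evaluating a bound.

## 2 Branch-and-Bound trees

A *tree* has root $(\emptyset,V)$. Each inner node $(S,F)$ branches on some item $i\in F$ and has two children:

- the *exclusion child* $(S,F\setminus\{i\})$;
- the *insertion child* $(S\cup\{i\},F')$, where $F'$ contains the items of $F\setminus\{i\}$ that are not adjacent to $i$ and weigh at most $\bar c-w_i$.

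Given a bounding procedure $U$, the tree *certifies* $r\ge1$ if $U(S,F)\le rz^*$ at every leaf. An algorithm that branches in this way, and prunes only when $U$ is at most $r$ times the incumbent value, builds such a tree. This holds whatever its primal heuristics and order of exploration.

Let $\mathrm{size}_U(n,r)$ be the least number $N$ such that every instance with at most $n$ items has a tree with at most $N$ leaves that certifies $r$. For $k\ge1$, define
$$t_1=k+1,\qquad t_{i+1}=t_i(t_i+1),\qquad \rho_k=2+\sum_{i\ge1}\frac1{t_i}.$$
Then $\rho_1=2.691\ldots$, $\rho_2=2.423\ldots$, $\rho_3=2.302\ldots$, and $\rho_k\to2$. Our main result is the following. Its proof is completed in Section 3.3.

**Theorem 1.** *Fix $k\ge1$, and let $U$ satisfy $MC_k\le U\le LD_k$ on every subproblem.*

*(a) $\mathrm{size}_U(n,r)=1$ for all $n$ if and only if $r\ge\rho_k$.*

*(b) For fixed $r$ with $2\le r<\rho_k$, $\mathrm{size}_U(n,r)=\Theta(n)$.*

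*(c) As $\varepsilon\to0$ and $\varepsilon^2n\to\infty$,*
$$\ln \mathrm{size}_U(n,2-\varepsilon)=\Big(\frac12+o(1)\Big)\,\varepsilon^2n\ln\frac1\varepsilon .$$

*Parts (b) and (c) hold under the weaker assumption $MC_k\le U\le LR$.*

The error term in (c) is arbitrarily small whenever $\varepsilon$ is small enough and $\varepsilon^2n$ is large enough. In particular, the statement applies to a small fixed $\varepsilon$ and large $n$.

### 2.1 Branching scheme

The scheme of [4, 17] scans the free items of a node in a fixed order. It makes a recursive call with the current item inserted, and then removes that item from $F$. It stops when a bound shows that the remaining items cannot help. Each call is therefore a chain of binary branchings that ends in one leaf, so the number of calls equals the number of leaves in our sense.

We run this scheme in order of profit. For $1\le d\le n$, let $\mathcal T_d$ be the tree that always branches on a most profitable free item and stops when $|S|=d$ or $F=\emptyset$.

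**Theorem 2.** *The tree $\mathcal T_d$ has at most $\sum_{i=0}^d\binom ni$ leaves. With any bound $U\le LR$, it certifies the ratio*
$$\min\Big\{2,\ \ 2-2\sqrt{\frac{d-1}{n}}+\frac{2d}{n}\Big\}.$$
*In particular, $n+1$ leaves suffice to certify the ratio 2.*

*Proof.* Different leaves have different sets $S$, which gives the count. The stated ratio is at least 1, so leaves with $F=\emptyset$ satisfy the claim.

Scale the profits so that $z^*=1$, and take a leaf with $|S|=d$ and $F\ne\emptyset$. Put
$$P=p(S),\qquad u=1-P,\qquad \pi=P/d,\qquad E=(u+\pi)\Big(1-\frac{u}{n\pi}\Big)^+ .$$
By the branching order, every free item has profit at most $\pi$. Every stable set that fits has profit at most $u$. We claim that every stable set $X\subseteq F$ satisfies
$$p(X)\le u+E\,\frac{w(X)}{\bar c}. \tag{1}$$

This is clear if $X$ fits. Otherwise, sort $X$ by non-increasing profit-over-weight ratio and take the shortest prefix that does not fit. This prefix has profit at most $u+\pi$, weight above $\bar c$, and profit-over-weight ratio at least $p(X)/w(X)$. Hence $p(X)\le(u+\pi)\,w(X)/\bar c$. Since $p(X)\le n\pi$, we also have $p(X)-u\le p(X)\,(1-u/(n\pi))$. These two inequalities give (1).

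Taking convex combinations in (1) yields $LR(S,F)\le P+u+E=1+E$. Clearly $E\le u+\pi\le1$. If $E>0$, put $\nu=d/n$ and $\kappa=1-1/d$. Then
$$E=(1-\kappa P)\Big(1+\nu-\frac\nu P\Big)\le1+2\nu-\Big(\kappa P+\frac\nu P\Big)\le1+2\nu-2\sqrt{\kappa\nu}.$$
As $\kappa\nu=(d-1)/n$, the theorem follows. □

### 2.2 Upper bound at the root

Without any branching, the following guarantee holds.

**Theorem 3.** *For every instance and every $k\ge1$, $LD_k(\emptyset,V)\le\rho_kz^*$.*

The idea is to give each item a modified weight $\varphi_i$ that pays for splitting a stable set into feasible sets, and whose total is small on the knapsack polytope.

#### Proof of Theorem 3

Scale the weights so that $c=1$. The *class* of item $i$ is $\max\{k,\lfloor1/w_i\rfloor\}$. For an item of class $j$, define
$$b_i=\begin{cases}\dfrac1{j(j+1)}&\text{if }w_i\le1/k,\\[2mm] \dfrac{w_i}{k+1}&\text{if }w_i>1/k,\end{cases}\qquad\qquad\varphi_i=w_i+b_i .$$
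In the first case $1/(j+1)<w_i\le1/j$, and in the second $j=k$. In both cases,
$$\varphi_i\ge\frac1j,\qquad \frac{w_i}{j+1}\le b_i\le\frac{w_i}{j}. \tag{2}$$
We need two lemmas.

**Lemma 4.** *If any $k$ or fewer items of $X$ fit, then $X$ can be partitioned into at most $1+\varphi(X)$ sets that fit.*

*Proof.* Sort $X$ by non-increasing weight and fill bins $B_1,\dots,B_m$ one at a time. For each bin, scan the unpacked items in order and accept every item for which there is still room. We may assume $m\ge2$.

Let $v_i$ be the first item of $B_i$ and let $j_i$ be its class, so that $j_1\le\dots\le j_m$. For $i<m$, the first item rejected by $B_i$ is $v_{i+1}$. Let $R_i\subseteq B_i$ contain the items accepted before this rejection. Each of them weighs at least $w_{v_{i+1}}$, and $R_i\cup\{v_{i+1}\}$ does not fit. The hypothesis gives $|R_i|\ge k$. Hence $w_{v_{i+1}}\le1/k$, and therefore $w_{v_{i+1}}\le1/j_{i+1}$.

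Put $J=j_m$ and $\omega=w_{v_m}\le1/J$. Every bin $B_i$ with $i<m$ rejected $v_m$, so $w(B_i)>1-\omega$. We distinguish two cases for such a bin.

- Suppose $j_i=j_{i+1}=j$. Then all items of $R_i\cup\{v_{i+1}\}$ have class $j$, and $|R_i|\ge j$. This was shown above for $j=k$, and for $j>k$ it holds because any $j$ items of class $j$ fit. By (2), $\varphi(B_i)\ge1$.
- Suppose $j_i<j_{i+1}=j$. The items of $R_i$ have class at most $j$, and $w(R_i)>1-1/j$. By (2), $b(R_i)\ge\psi(j):=\frac{j-1}{j(j+1)}$. Hence $\varphi(B_i)\ge1-\omega+\psi(j)$.

Each $j\in\{2,\dots,J\}$ occurs at most once in the second case. Adding $\varphi_{v_m}=\omega+\frac1{J(J+1)}$, we obtain
$$\varphi(X)\ge m-1+\frac1{J(J+1)}-D(\omega),\qquad\text{where } D(\omega)=\sum_{j=2}^J(\omega-\psi(j))^+-\omega .$$
The function $D$ is convex and $D(0)=0$. It therefore suffices to show that $D(1/J)\le\frac1{J(J+1)}$.

For $J=1,\dots,5$, the values of $D(1/J)$ are $-1,\ -\frac16,\ 0,\ \frac1{60},\ -\frac1{60}$, and the inequality holds. Now let $J\ge6$. The sequence $\psi(j)$ is non-increasing for $j\ge2$, and $\psi(J-3)\ge1/J$. So at most three terms of the sum are positive, and each is at most $1/J-\psi(J)=\frac2{J(J+1)}$. Thus $D(1/J)\le\frac6{J(J+1)}-\frac1J<0$. □

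**Lemma 5.** *If $Y$ fits, then $\varphi(Y)\le\rho_k-1$.*

*Proof.* We first show, by induction on $|Z|$ and for all $i\ge1$ at once, that
$$w(Z)\le\frac1{t_i}\quad\Longrightarrow\quad b(Z)\le\sum_{l>i}\frac1{t_l}. \tag{3}$$
All items of such a set $Z$ have class at least $t_i$. If none has class exactly $t_i$, then (2) gives $b(Z)\le w(Z)/(t_i+1)\le1/t_{i+1}$. Otherwise, remove an item of class $t_i$, which contributes $1/t_{i+1}$ to $b(Z)$. The other items weigh less than $\frac1{t_i}-\frac1{t_i+1}=\frac1{t_{i+1}}$, and the induction hypothesis applies to them. This proves (3).

It remains to show that $b(Y)\le\sum_{i\ge1}1/t_i$. Let $q\le k$ be the number of items of $Y$ with weight in $(\frac1{k+1},\frac1k]$.

If $q=k$, these items contribute $1/t_1$ to $b(Y)$. The others weigh less than $1/t_1$ in total, and (3) applies.

If $q\le k-1$, every other item has $b_i\le w_i/(k+1)$. Hence
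$$b(Y)\le\frac q{k(k+1)}+\frac{1-q/(k+1)}{k+1}=\frac1{k+1}+\frac q{k(k+1)^2}\le\frac1{t_1}+\frac1{t_2},$$
where the last step uses $(k-1)(k+2)\le k(k+1)$. □

We can now prove Theorem 3.

*Proof.* Let $X$ be one of the stable sets that define $P^{st}_k$. Each part given by Lemma 4 is feasible, so $p(X)\le z^*(1+\varphi(X))$. By convexity, $px\le z^*(1+\varphi x)$ on $P^{st}_k$. By Lemma 5, $\varphi x\le\rho_k-1$ on $P^{kp}$. □

### 2.3 Upper bounds relations

The lower bounds of Section 3 apply to every procedure $U\ge MC_k$. We now check that this covers the bounds discussed in the introduction. In this section, all values are understood to include the term $p(S)$.

The following bounds are at least $LD_1$ by definition:

- the fractional knapsack bound and the exact knapsack bound, including the precomputed values of [4];
- any upper bound for the MWSSP, including weighted clique covers;
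- any LP bound in which every inequality is valid for $P^{kp}$ or for $P^{st}_1$.

Likewise, any upper bound for a multiple-choice knapsack relaxation, as used in [7], is at least $MC_1$.

The capacitated weighted clique cover bound of [4] needs a short duality argument. A cover is a family of cliques $K\subseteq F$, with weights $\Pi_K>0$ and loads $0<W_K\le\Pi_K\min_{j\in K}w_j/p_j$. Item $j$ is *covered* if $\sum_{K\ni j}\Pi_K\ge p_j$. If some item is not covered, let $\mu$ be the largest ratio $p_j/w_j$ of such an item. In that case the cover must satisfy $\sum_KW_K=\bar c$, and $\Pi_K/W_K\ge\mu$ for every $K$. The bound is $p(S)+\sum_K\Pi_K$.

**Proposition 6.** *Every capacitated weighted clique cover bound is at least $LR$.*

*Proof.* Set $\mu=0$ if all items are covered, and let $y_K=\Pi_K-\mu W_K\ge0$. If $p_j>\mu w_j$, then $j$ is covered, and
$$\sum_{K\ni j}y_K\ge\Big(1-\frac{\mu w_j}{p_j}\Big)\sum_{K\ni j}\Pi_K\ge p_j-\mu w_j .$$
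For the other items, $\sum_{K\ni j}y_K\ge p_j-\mu w_j$ holds trivially. Any $x\in P^{st}_1$ satisfies all clique inequalities. If also $wx\le\bar c$, then $px\le\mu\bar c+\sum_Ky_K=\sum_K\Pi_K$. □

## 3 Hard instances

Both of our constructions use *light* items, which take almost no capacity, and *heavy* items. The next lemma shows that the relaxations can collect nearly the full profit of both kinds, as long as many heavy items are free.

**Lemma 7.** *Let $(S,F)$ be a subproblem. Let $L,H_0,\dots,H_s$ be disjoint stable subsets of $F$, in each of which any $k$ or fewer items fit. Suppose that all items of $H_i$ have profit $\pi_i$. Let $h_i$ be integers with $1\le h_i\le|H_i|$, and suppose that $L$ together with any $h_i$ items from each $H_i$ fits. Put $\theta_i=h_i/|H_i|$ and $\theta=\sum_i\theta_i$. If $\theta\le1$, then*
$$MC_k(S,F)\ge p(S)+(1-\theta)\,p(L)+\sum_{i=0}^s(1-\theta+\theta_i)\,h_i\pi_i .$$

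*Proof.* Let $x$ equal $1-\theta$ on $L$, $\theta_i(1-\theta+\theta_i)$ on $H_i$, and 0 elsewhere. Then $p(S)+px$ is the stated value. The vector $x$ is a nonnegative combination of $L,H_0,\dots,H_s$ whose coefficients sum to at most 1. Hence $x\in P^{st}_k$.

Now fix a partition of $F$ into cliques. Each clique has at most one item in each of $L,H_0,\dots,H_s$. Form a random set $Y$ by taking $L$ and, independently for each $i$, a uniformly random $h_i$-subset of $H_i$. Then delete, simultaneously, every item of $Y$ whose clique contains another item of $Y\setminus L$. The resulting set fits and meets each clique at most once.

An item of $L$ is deleted with probability at most $\theta$. An item of $H_i$ is chosen with probability $\theta_i$ and, given this, is deleted with probability at most $\theta-\theta_i$. The expected incidence vector of the resulting set is thus at least $x$. By down-closedness, $x$ lies in the multiple-choice polytope of the partition. The partition was arbitrary, so $x\in P^{mc}$. □

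### 3.1 Complete multipartite instances

**Theorem 8.** *Fix $k\ge1$ and $1\le r<\rho_k$, and let $U\ge MC_k$. For all large $n$, there are instances with at most $n$ items and perfect conflict graphs on which, respectively,*

*(a) every tree that certifies $r$ has $\Omega(n)$ leaves;*

*(b) every tree that certifies $r$, and always branches on a free item of largest profit-over-weight ratio, has $2^{n-O(1)}$ leaves.*

*Proof.* Choose $s\ge1$ and $\eta\in(0,1)$ such that
$$r':=(1-\eta)\Big(2-\eta+\sum_{i=1}^s\frac1{t_i}\Big)>r .$$
Let $M$ be any integer with $(k+s)/((1-\eta)M)\le\eta$. Put $c=1$ and $\delta=1/((k+s+1)\,t_{s+1})$. The conflict graph is complete multipartite, with the following $s+2$ parts of $M$ items each.

| Part | Weight of an item | Profit of an item |
|---|---|---|
| $L$ | $\delta/M$ | $1/M$ |
| $H_0$ | $\frac1{k+1}+\delta$ | $1/k$ |
| $H_i$, $1\le i\le s$ | $\frac1{t_i+1}+\delta$ | $1/t_i$ |

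A stable set lies within one part. At most $k$ items of $H_0$ fit, and at most $t_i$ items of $H_i$ fit. Hence $z^*=1$.

On the other hand, take all of $L$, $k$ items of $H_0$, and one item of each other part. Since $\frac1{t_i+1}=\frac1{t_i}-\frac1{t_{i+1}}$, their total weight is
$$\frac k{k+1}+\Big(\frac1{t_1}-\frac1{t_{s+1}}\Big)+(k+s+1)\delta=1 .$$
The items of $H_0$ are the heaviest, so any $k$ items of the instance fit.

Suppose that $F$ omits at most $\eta M$ items. Apply Lemma 7 to the free items of each part, with $h_0=k$ and $h_1=\dots=h_s=1$. Then $\theta\le\eta$, and we get
$$MC_k(\emptyset,F)\ge r'>rz^*. \tag{4}$$

For (a), take $M=\lfloor n/(s+2)\rfloor$ and follow exclusion children from the root to a leaf. By (4), this path has more than $\eta M$ inner nodes. The tree therefore has more than $\eta M$ leaves.

For (b), fix $M$ and let $n_0=(s+2)M$. Add $n-n_0$ identical isolated items with total profit $\gamma$ and total weight $\gamma'$, and raise the capacity to $1+\gamma'$. Choose $\gamma>0$ with $r(1+\gamma)<r'$. Choose $\gamma'<\delta$ so small that the new items have strictly the largest profit-over-weight ratio.

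The numbers of heavy items that fit obey the same limits as before, so $z^*=1+\gamma$. While only new items have been decided, all undecided items are free and $\bar c\ge1$. Lemma 7 then gives $MC_k\ge r'>rz^*$, so no such node is a leaf. The tree contains the complete binary tree on the new items, and has at least $2^{n-n_0}$ leaves. □

Part (b) isolates the effect of the item order. Its isolated items could be handled by preprocessing.

### 3.2 Sparse instances

We now turn to ratios below 2.

**Theorem 9.** *Fix $k\ge1$ and let $U\ge MC_k$. As $\varepsilon\to0$ and $\varepsilon^2n\to\infty$, there are instances with at most $n$ items on which every tree that certifies $2-\varepsilon$ has at least*

*(a) $\exp\big((\frac12-o(1))\,\varepsilon^2n\ln\frac1\varepsilon\big)$ leaves, with a 3-colorable conflict graph;*

*(b) $\exp(\Omega(\varepsilon^2n))$ leaves, with a bipartite conflict graph.*

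The construction must meet two competing requirements. To keep $z^*$ small, a knapsack full of heavy items must destroy almost all of the light profit. To keep the bound large, a few heavy items must destroy hardly more light profit than they bring in.

For (a), we meet both by arranging the light items in pairs of alternatives. Rare conflicts with both items of a pair determine the effect of a few heavy items. More frequent conflicts with single items matter only when many heavy items are chosen.

#### Proof of Theorem 9

Fix $\eta\in(0,1/100]$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\eta$. Throughout, $\varepsilon$ is small enough and $\varepsilon^2n$ is large enough in terms of $\eta$ and $k$. Put
$$\lambda=\ln\frac1\varepsilon,\quad a=\lfloor\eta n\rfloor,\quad h=\Big\lfloor\frac{\varepsilon n}2\Big\rfloor,\quad d=\Big\lfloor(1-20\eta)\frac{\varepsilon h}2\Big\rfloor,\quad \ell=\lceil\varepsilon^2\lambda n\rceil .$$

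The capacity is $h+\frac12$. There is a stable set $H$ of $n-2a$ heavy items, each of weight 1 and profit $1/h$. The light items have weight $1/(4a)$ and profit $1/a$, and they form $a$ *groups*. We use two versions of the graph, in which all random choices are independent.

- *Version (a).* Each group is a pair of adjacent items. For each group and each heavy item, with probability $(1+2\eta)/h$, join the heavy item to both items of the group. In addition, join each light item to each heavy item with probability $\beta/h$, where $\beta=\varepsilon^{-1/4}$. Put $d'=d$.
- *Version (b).* Each group is a single item. Join each light item to each heavy item with probability $\beta/h$, where $\beta=2\lambda/\eta^3$. Put $d'=d/\beta$.

The first graph is 3-colorable and the second is bipartite. In both, $\beta\ge2\lambda/\eta^3$ and $\beta/h=o(1)$, and the light items weigh at most $\frac12$ in total. The expected number of edges is $O(n\beta/\varepsilon)$, which is linear in $n$ for fixed $\varepsilon$.

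A set $T\subseteq H$ *blocks* a group if every item of the group has a neighbor in $T$. Let $f(T)$ be the fraction of the groups that $T$ blocks.

**Lemma 10.** *In both versions, the following properties hold with probability $1-o(1)$.*

*(i) $f(T)\ge|T|/h-\eta\varepsilon$ for every $T\subseteq H$ with $|T|\le h$.*

*(ii) $f(T)\le(1+4\eta)\,d/h$ for every $T\subseteq H$ with $|T|\le d'$.*

*(iii) Every set of at most $\ell$ light items has at most $\eta n$ heavy neighbors.*

*Proof.* Fix $T$ and write $|T|=\tau h$. The groups are blocked independently, each with the same probability $g$. In both versions,
$$g\ge1-e^{-(1+2\eta)\tau},\qquad 1-g\le2e^{-\beta\tau}. \tag{5}$$
We use Chernoff's bounds, and the fact that $H$ has at most $(en/j)^j$ subsets of size at most $j$.

(i) The claim is trivial for $\tau\le\eta\varepsilon$.

Suppose $\eta\varepsilon<\tau\le\eta$, and let $j=|T|$. By (5),
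$$g\ge(1+2\eta)\tau-\tfrac12(1+2\eta)^2\tau^2\ge(1+\eta)\tau .$$
Hence $f(T)<\tau$ has probability $\exp(-\Omega(\tau a))=\exp(-\Omega(j/\varepsilon))$. Since $j=\Omega(\varepsilon^2n)$, there are $\exp(O(\lambda j))$ sets of size $j$. As $\lambda=o(1/\varepsilon)$, the total failure probability in this range is at most $\sum_{j\ge1}\exp(-\Omega(j/\varepsilon))=o(1)$.

Suppose $\eta<\tau\le1$, and let $m=\lceil\eta\varepsilon a\rceil=(1+o(1))\,\eta^2\varepsilon n$. By (5), $1-g\le2\varepsilon^{2/\eta^2}$. The probability that at least $m$ groups are not blocked is at most
$$\Big(\frac{ea}m\cdot2\varepsilon^{2/\eta^2}\Big)^m=\exp\big(-(2-\eta^2-o(1))\,\lambda\varepsilon n\big).$$
There are at most $(en/h)^h=\exp((\frac12+o(1))\lambda\varepsilon n)$ sets $T$. With probability $1-o(1)$, all sets in this range satisfy $f(T)\ge1-\eta\varepsilon\ge\tau-\eta\varepsilon$.

(ii) Let $|T|\le d'$. In version (a), $\tau\le d/h\le\varepsilon$, so
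$$g\le(1+2\eta)\tau+(\beta\tau)^2\le(1+2\eta+\sqrt\varepsilon)\,\tau\le(1+3\eta)\,d/h .$$
In version (b), $g\le\beta\tau\le d/h$. A given set therefore violates (ii) with probability $\exp(-\Omega(ad/h))=\exp(-\Omega(\varepsilon n))$. There are at most $(en/d)^d=\exp(O(\varepsilon^2\lambda n))$ such sets, and $\varepsilon\lambda=o(1)$.

(iii) Fix at most $\ell$ light items. The heavy items are adjacent to this set independently, each with probability at most $\xi=\ell(\beta+2)/h=O(\varepsilon\lambda\beta)=o(1)$. A union bound over the light set and its possible neighborhoods bounds the failure probability by $4^n\xi^{\eta n}=o(1)$. □

From now on, fix a graph with properties (i)–(iii). A feasible set with heavy part $T$ has $|T|\le h$. It contains at most one item of each group, and none of a blocked group. Its profit is thus at most $|T|/h+1-f(T)$, and (i) gives
$$z^*\le1+\eta\varepsilon. \tag{6}$$

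Call a node *shallow* if the path from the root to it contains

- at most $d'$ insertions of heavy items,
- at most $\eta n$ exclusions of heavy items, and
- at most $\ell$ branchings on light items.

Only branching decisions are counted here, and not the items that leave $F$ as a consequence of an insertion.

**Lemma 11.** *Every shallow node $(S,F)$ satisfies $MC_k(S,F)>(2-\varepsilon)z^*$.*

*Proof.* Let $T=S\cap H$. Then $|T|\le d'\le d$ and $h-|T|\ge k$. The residual capacity can hold $h-|T|$ heavy items together with all light items outside $S$. In particular, no item has left $F$ for lack of capacity.

A heavy item is therefore free unless it was branched on or is adjacent to a light item of $S$. By (iii), the set $H_0=F\cap H$ satisfies
$$|H_0|\ge n-2a-d-2\eta n\ge(1-5\eta)n .$$

Consider the groups that are not blocked by $T$ and contain no item that was branched on. From each, pick one item with no neighbor in $T$. These items are free and form a stable set $L$, with
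$$1-f(T)-\ell/a\le p(L)\le1 .$$

Apply Lemma 7 with $s=0$ and $h_0=h-|T|$. Since $p(S)\ge|T|/h$, we get
$$MC_k(S,F)\ge1+(1-\theta)\,p(L)\ge2-\theta-f(T)-\frac\ell a .$$
The three losses satisfy
$$\theta\le\frac h{(1-5\eta)n}\le(1+6\eta)\frac\varepsilon2,\qquad f(T)\le(1-16\eta)\frac\varepsilon2,\qquad\frac\ell a\le\eta\varepsilon,$$
where the second estimate follows from (ii) and the definition of $d$. By (6),
$$MC_k(S,F)\ge2-\varepsilon+4\eta\varepsilon>(2-\varepsilon)(1+\eta\varepsilon)\ge(2-\varepsilon)z^*. \qquad\square$$

We can now prove Theorem 9.

*Proof.* Take a tree that certifies $2-\varepsilon$, and descend from its root at random. When the branching item is heavy, move to the insertion child with probability $q=\varepsilon^2\lambda/\eta$. When it is light, move to each child with probability $\frac12$.

By Lemma 11, no leaf is shallow. Each leaf is therefore reached with probability at most
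$$\max\{q^{d'},\ (1-q)^{\eta n},\ 2^{-\ell}\}.$$
The last two terms are at most $\exp(-\varepsilon^2\lambda n/2)$. The probabilities of the leaves sum to 1, so the logarithm of the number of leaves is at least
$$\min\{d'\ln(1/q),\ \varepsilon^2\lambda n/2\}.$$
Here $\ln(1/q)=(2-o(1))\lambda$ and $d=(1-20\eta-o(1))\,\varepsilon^2n/4$.

In version (a), the minimum is at least $(\frac12-10\eta-o(1))\,\varepsilon^2\lambda n$. Since $\eta$ can be arbitrarily small, (a) follows.

In version (b), take $\eta=1/100$. Then $d'\ln(1/q)=(1-o(1))\,\eta^3d=\Omega(\varepsilon^2n)$, and (b) follows. □

A tree that certifies a ratio also certifies every larger ratio. Theorem 9(b) thus shows that, for any $U\ge MC_k$, every fixed ratio below 2 requires $2^{\Omega(n)}$ leaves on some bipartite instances.

### 3.3 Proof of Theorem 1

For (a), Theorem 3 shows that the root alone certifies $\rho_k$. Theorem 8(a) shows that it certifies no smaller ratio on all instances.

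Part (b) follows from Theorem 2 with $d=1$ and from Theorem 8(a).

The lower bound in (c) is Theorem 9(a). For the upper bound, fix $\eta>0$ and take $d=\lceil(1+\eta)^2\varepsilon^2n/4\rceil+1$. Then $2\sqrt{(d-1)/n}\ge(1+\eta)\varepsilon$, and $2d/n=O(\varepsilon^2)$ is eventually at most $\eta\varepsilon$. By Theorem 2, the tree $\mathcal T_d$ certifies $2-\varepsilon$. Its number of leaves is at most
$$\Big(\frac{en}d\Big)^d=\exp\Big(\Big(\frac{(1+\eta)^2}2+o(1)\Big)\varepsilon^2n\ln\frac1\varepsilon\Big).$$
Since $\eta$ is arbitrary, (c) follows. Parts (b) and (c) used only $MC_k\le U\le LR$. □

## 4 Conclusion

We have determined the worst-case strength of bounding the KPCG through its knapsack and stable set polytopes. Even exact use of both, together with all multiple-choice relaxations, leaves a root ratio of $2.691\ldots$. Branching in order of profit reaches the ratio 2 with $n+1$ leaves. Just below 2, this order is asymptotically optimal in the worst case among all rules that branch on single items, including the constant in the exponent.

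The lower bounds do not cover general disjunctions, dominance rules, or relaxations that couple capacity and conflicts in other ways, such as lift-and-project. They also do not predict running times on the usual benchmarks. For bipartite conflict graphs, a factor of order $\ln(1/\varepsilon)$ remains between the exponents given by Theorems 2 and 9(b), and we leave its removal open.
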